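\documentclass[10pt,a4paper]{article}

\usepackage{amsfonts,amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\con}{\mathbf{C}}
\newcommand{\prob}{\mathscr{P}}
\newcommand{\K}{\mathcal{K}}
\newenvironment{pf}{\par\smallskip\noindent{\it Proof.} }{~~$\diamond$\par\medskip}

\begin{document}

\title{A short existence proof for first order mean field games\\ with a regular non--local drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Priuli's existence theorem for a first order mean field system from crowd dynamics. The system is posed in $\R^d$, with a quadratic control cost and a drift which depends on the distribution of the agents. The assumptions are the original ones: drift and costs are continuous and uniformly bounded in $\con^2$ in space, drift and running cost are Lipschitz in the measure, and the initial density is bounded with compact support. We obtain the full conclusion, including semiconcavity in time and space. The proof uses no optimal trajectories, no parabolic equations and no uniqueness theorem for either equation. It also applies to several populations and to controls confined to a compact convex set.

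\medskip
\noindent{\bf Key words.} Mean field games, crowd dynamics, dynamic programming, semiconcavity

\medskip
\noindent{\bf AMS subject classifications.} 35Q89, 49N80, 49L25
\end{abstract}

\section{Introduction}

A person walking in a crowd follows a plan and is at the same time deflected by the people nearby. In the macroscopic models of~\cite{CPT}, the density $\rho$ is accordingly transported by the sum of two velocities,
$$
\partial_t\rho+\Div\big(\rho\,(v_b+v_i[\rho])\big)=0\,,
$$
where $v_i[\rho]$ is a prescribed non--local interaction and $v_b$ is chosen by the pedestrians. When they anticipate the whole evolution of the crowd, $v_b$ is determined by a backward Hamilton--Jacobi--Bellman (HJB) equation whose coefficients depend on $\rho$. This gives a first order mean field game in the sense of Lasry \& Lions~\cite{LL}, for which Priuli~\cite[Theorem~1]{Pr} proved existence of solutions.

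The obstacle to a direct fixed point argument is that $v_b$ may be discontinuous. In~\cite{Pr}, following~\cite{Ca}, it is overcome by showing that the continuity equation nevertheless has exactly one solution. This takes existence of optimal controls, Pontryagin's principle, differentiability of the value function along optimal trajectories, a verification theorem, a measurable selection, the superposition principle and disintegration of measures.

Three other methods are known for systems of this kind. The Lagrangian method finds an equilibrium among measures on paths, usually by a set--valued fixed point theorem, and returns to the PDEs by studying optimal trajectories~\cite{CC,CH,FS}. The vanishing viscosity method first solves a parabolic mean field system, then proves estimates independent of the viscosity and passes to the limit in both equations~\cite{Ca,CP}. Finally, existence can be deduced from the convergence of a numerical scheme for both equations~\cite{CSZ,CCS}.

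In this paper we replace all of this by three elementary steps.
\begin{enumerate}
\item The Lipschitz constant $M$ of the cost with respect to the starting point does not depend on the control. We therefore admit only controls bounded by $M$ from the outset, and never need to find or estimate an optimal one.
\item With bounded controls, freezing the coefficients in the dynamic programming principle produces only a quadratic error. This single formula gives Lipschitz continuity in time, joint semiconcavity and both viscosity inequalities.
\item We mollify the velocity field and nothing else. Transport is then classical, Liouville's formula bounds the density, and Schauder's theorem applies. The HJB equation is solved exactly at every stage, so removing the mollifier only requires passing to the limit in one integral.
\end{enumerate}

The contribution is this shorter route; its separate ingredients have well known sources. The closest earlier argument is the vanishing viscosity one~\cite{Ca,CP}. From it we take the double use of semiconcavity, to bound the densities and to make the gradients converge. Transport along the gradient of a mollified value function appears in the scheme of Carlini \& Silva~\cite{CaSi}, and the operator in the second step is the usual semi--Lagrangian one, also used there. Solving a linear transport equation by mollification and a divergence bound is the existence argument of DiPerna \& Lions~\cite{DL}. The estimates in Lemma~\ref{lem:space} are standard in control theory~\cite[Chapter~7]{CS}. No result of these works is used without proof.

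Section~\ref{sec:main} states the theorem and Section~\ref{sec:proof} proves it. Section~\ref{sec:ext} gives two extensions and lists questions that the method does not address.

\section{Main result}\label{sec:main}

Let $\prob_1(\R^d)$ be the set of Borel probability measures with finite first moment, with the distance
\begin{equation}\label{eq:W}
W_1(\mu,\nu):=\sup\Big\{\int_{\R^d}\vp\,d(\mu-\nu)~;~\mathrm{Lip}(\vp)\leq1\Big\}\,.
\end{equation}
Given $T>0$ and $d\geq1$, we consider in $Q:=(0,T)\times\R^d$ the system
\begin{equation}\label{eq:mfg}
\left\{
\begin{aligned}
&-\partial_tu+\tfrac12|D_xu|^2-D_xu\cdot F(x,\mu(t))-G(x,\mu(t))=0\,,\\
&\partial_t\mu+\Div\big(\mu\,(-D_xu+F(x,\mu(t)))\big)=0\,,\\
&\mu(0)=\mu_0\,,\qquad u(T,x)=\Psi(x,\mu(T))\,.
\end{aligned}
\right.
\end{equation}
An absolutely continuous measure and its density are denoted by the same letter.

\begin{defn}\label{defn:sol}
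A \emph{solution pair} of~\eqref{eq:mfg} consists of $u\in W^{1,\infty}(Q)$ and $\mu\in\con([0,T];\prob_1(\R^d))$ which take the prescribed final and initial values and satisfy the following conditions.
\begin{description}
\item{(i)} The first equation holds in the viscosity sense. That is, if $\vp\in\con^1(Q)$ and $u-\vp$ has a local maximum (minimum) at a point, then the left hand side, with $\vp$ in place of $u$, is $\leq0$ ($\geq0$) at that point.
\item{(ii)} For every $\vp\in\con_c^\infty(Q)$,
$$
\int_0^T\!\!\int_{\R^d}\Big[\partial_t\vp+D_x\vp\cdot\big(-D_xu+F(x,\mu(t))\big)\Big]\,d\mu(t)\,dt=0\,.
$$
\end{description}
\end{defn}

\noindent We work under the hypotheses of~\cite{Pr}.

\begin{description}
\item{\bf (H)} The maps $F\colon\R^d\times\prob_1(\R^d)\to\R^d$ and $G,\Psi\colon\R^d\times\prob_1(\R^d)\to\R$ are continuous, and there is $C>0$ such that:
\begin{itemize}
\item $F(\cdot,\mu)$, $G(\cdot,\mu)$, $\Psi(\cdot,\mu)$ are of class $\con^2$, with $\con^2$ norm at most $C$, for every $\mu$;
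\item $F(x,\cdot)$ and $G(x,\cdot)$ are $C$--Lipschitz with respect to $W_1$, for every $x$;
\item $\mu_0$ is a probability density with $\|\mu_0\|_\infty\leq C$ and $\supp\mu_0\subseteq B(0,C)$.
\end{itemize}
\end{description}

\noindent Multiplying $C$ by a dimensional constant if necessary, we may assume that each of these functions of $x$ is bounded by $C$, is $C$--Lipschitz, and has a $C$--Lipschitz differential in operator norm. We write
$$
\delta^2_\zeta\phi(z):=\phi(z+\zeta)+\phi(z-\zeta)-2\phi(z)\,.
$$
A continuous function $\phi$ on a convex set is \emph{semiconcave} if, for some constant $k$, one has $\delta^2_\zeta\phi(z)\leq k|\zeta|^2$ whenever $z\pm\zeta$ lie in the set. Equivalently, $\phi-\frac k2|\cdot|^2$ is concave.

\begin{thm}[Priuli~\cite{Pr}]\label{thm:mfg}
Under {\bf (H)}, system~\eqref{eq:mfg} has a solution pair $(u,\mu)$ such that $u$ is semiconcave on $Q$ and $\mu$ has a density in $L^1(Q)$. For every $t\in[0,T]$ the density $\mu(t,\cdot)$ is bounded and compactly supported, uniformly in $t$.
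\end{thm}

\begin{rem}\rm
The crowd model is the case $d=2$, $F(x,\sigma)=v_i[\sigma](x)$, $v_b=-D_xu$, where $G$ and $\Psi$ are the running and exit costs and $\mu_0$ is the normalized initial density. Thus~\cite[Theorem~2]{Pr} is a special case of Theorem~\ref{thm:mfg}.
\end{rem}

\section{Proof of Theorem~\ref{thm:mfg}}\label{sec:proof}

Besides basic measure theory, ordinary differential equations and the Ascoli--Arzel\`a theorem, we use Rademacher's theorem (a Lipschitz function is differentiable almost everywhere) and Schauder's theorem (a continuous map of a nonempty compact convex subset of a normed space into itself has a fixed point).

Set
$$
M:=C(1+T)e^{3CT},\qquad V:=C+M,\qquad R:=C+VT,\qquad\Lambda:=Ce^{dVT}.
$$
Let $\K$ be the set of curves $m\colon[0,T]\to\prob_1(\R^d)$ such that, for all $s,t$,
$$
m(0)=\mu_0,\qquad W_1(m(s),m(t))\leq V|s-t|,\qquad\supp m(t)\subseteq\overline B(0,R),\qquad m(t)\leq\Lambda\Leb^d,
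$$
with the distance $\sup_tW_1(m(t),m'(t))$. It is convex and contains the constant curve $\mu_0$. On the probability measures on $\overline B(0,R)$, the distance $W_1$ induces the weak topology, which is compact. Since the conditions above are closed, $\K$ is compact by Ascoli--Arzel\`a. Moreover, the supremum in~\eqref{eq:W} defines a norm on the space $E$ of signed measures of total mass zero on $\overline B(0,R)$, and $m\mapsto m-\mu_0$ is an affine isometry of $\K$ into $\con([0,T];E)$. Hence Schauder's theorem applies to $\K$.

\subsection{The Hamilton--Jacobi--Bellman equation}\label{sec:hjb}

For $m\in\K$, put $f(t,x):=F(x,m(t))$, $g(t,x):=G(x,m(t))$ and $\psi(x):=\Psi(x,m(T))$. By {\bf (H)}, $f$ and $g$ are $CV$--Lipschitz in $t$. Let $U:=\overline B(0,M)$. For $(t,x)\in\overline Q$ and a measurable control $\alpha\colon[t,T]\to U$, let $y$ be the absolutely continuous solution of
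$$
\dot y(\sigma)=\alpha(\sigma)+f(\sigma,y(\sigma))\,,\qquad y(t)=x\,.
$$
Note that $|\dot y|\leq V$. Define
$$
J_\alpha(t,x):=\int_t^T\Big(\tfrac12|\alpha(\sigma)|^2+g(\sigma,y(\sigma))\Big)d\sigma+\psi(y(T))\,,
\qquad u_m:=\inf_\alpha J_\alpha\,.
$$
Then $u_m(T,\cdot)=\psi$ and, since $\alpha=0$ is admissible, $|u_m|\leq C(1+T)$. We write $u$ for $u_m$ when $m$ is fixed.

We shall use twice that an upper bound on second differences passes to a finite infimum $\phi=\inf_i\phi_i$. Indeed, if $\delta^2_\zeta\phi_i(z)\leq k$ for all $i$, then $\phi(z+\zeta)+\phi(z-\zeta)\leq2\phi_i(z)+k$ for all $i$, so that $\delta^2_\zeta\phi(z)\leq k$.

\begin{lem}\label{lem:space}
For every $m\in\K$ and $t\in[0,T]$, the function $u_m(t,\cdot)$ is $M$--Lipschitz and
\begin{equation}\label{eq:sc}
u_m(t,x+h)+u_m(t,x-h)-2u_m(t,x)\leq M|h|^2\qquad\mbox{for all }x,h\in\R^d.
\end{equation}
If $m_n\to m$ in $\K$, then $u_{m_n}\to u_m$ pointwise.
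\end{lem}

\begin{pf}
Fix a control $\alpha$, and let $y,y_\pm$ be its trajectories starting from $x,x\pm h$ at time $t$. By Gronwall's lemma, $|y_\pm-y|\leq e^{CT}|h|$. Hence $J_\alpha(t,\cdot)$ is $M$--Lipschitz, and so is $u(t,\cdot)$.

Next put $q:=|y_++y_--2y|+e^{2CT}|h|^2$. If $\phi$ is any of $f(\sigma,\cdot)$, $g(\sigma,\cdot)$, $\psi$, Taylor's formula at $y$ gives
$$
|\phi(y_+)+\phi(y_-)-2\phi(y)|\leq Cq\,.
$$
Taking $\phi=f$ we get $q(s)\leq e^{2CT}|h|^2+C\int_t^sq$, whence $q\leq e^{3CT}|h|^2$. Taking $\phi=g$ and $\phi=\psi$ we then get~\eqref{eq:sc} for $J_\alpha$, and therefore for $u$.

Finally, let $r_n:=\sup_sW_1(m_n(s),m(s))$, and let $y_n$ be the trajectory of $\alpha$ from $(t,x)$ when $m$ is replaced by $m_n$. Gronwall's lemma gives $|y_n-y|+r_n\leq e^{CT}r_n$. Comparing the two costs and taking infima over $\alpha$,
$$
|u_{m_n}(t,x)-u_m(t,x)|\leq Mr_n+\sup_{|\xi-x|\leq VT}\big|\Psi(\xi,m_n(T))-\Psi(\xi,m(T))\big|\,.
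$$
This tends to zero because $\Psi$ is uniformly continuous on compact sets.
\end{pf}

All the information about the time variable comes from the next lemma.

\begin{lem}\label{lem:step}
Fix $z_0\in\overline Q$ and $s\in[0,T]$. For $z=(t,x)\in[0,s]\times\R^d$, set
\begin{equation}\label{eq:w}
w(z):=\min_{a\in U}\Big\{(s-t)\big(\tfrac12|a|^2+g(z_0)\big)+u\big(s,\,x+(s-t)(a+f(z_0))\big)\Big\}\,.
\end{equation}
Then, with $c:=C(1+M)(1+2V)$,
\begin{equation}\label{eq:step}
|u(z)-w(z)|\leq c\,(s-t)\big(s-t+|z-z_0|\big)\,.
\end{equation}
\end{lem}

\begin{pf}
We may assume $t<s$. Taking the infimum first over the part of the control after time $s$ gives the dynamic programming principle
$$
u(z)=\inf_\alpha\Big\{\int_t^s\Big(\tfrac12|\alpha(\sigma)|^2+g(\sigma,y(\sigma))\Big)d\sigma+u(s,y(s))\Big\}\,.
$$
Since $|\dot y|\leq V$, for $\sigma\in[t,s]$ the values of $f$ and $g$ at $(\sigma,y(\sigma))$ differ from their values at $z_0$ by at most $\omega:=C(1+2V)(s-t+|z-z_0|)$. Let $a$ be the mean value of $\alpha$ on $[t,s]$; it lies in $U$ by convexity. Then $y(s)$ is within $(s-t)\omega$ of $x+(s-t)(a+f(z_0))$. As $u(s,\cdot)$ is $M$--Lipschitz, the quantity in braces differs by at most $(1+M)(s-t)\omega$ from
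$$
\int_t^s\tfrac12|\alpha(\sigma)|^2\,d\sigma+(s-t)g(z_0)+u\big(s,\,x+(s-t)(a+f(z_0))\big)\,.
$$
Among controls with mean value $a$, this is smallest for $\alpha\equiv a$, by Jensen's inequality. Its infimum over all controls is therefore $w(z)$.
\end{pf}

\begin{prop}\label{prop:hjb}
For every $m\in\K$, the function $u=u_m$ is bounded, Lipschitz and semiconcave on $\overline Q$, and it is a viscosity solution of
$$
-\partial_tu+\tfrac12|D_xu|^2-D_xu\cdot f-g=0\quad\mbox{in }Q\,,\qquad u(T,\cdot)=\psi\,.
$$
\end{prop}

\begin{pf}
\emph{Lipschitz continuity.} By~\eqref{eq:step} with $z_0=z$, and Lemma~\ref{lem:space},
$$
|u(t,x)-u(s,x)|\leq\big(\tfrac12V^2+C+MV+cT\big)(s-t)\,.
$$

\emph{Semiconcavity.} Let $z_0=(t_0,x_0)$ and $\zeta=(\tau,h)$ satisfy $z_0\pm\zeta\in\overline Q$. By symmetry we may assume $\tau\geq0$, and we choose $s=t_0+\tau$. For fixed $a$, the expression in braces in~\eqref{eq:w} is an affine function of $z$ plus $u(s,\cdot)$ evaluated at an affine function of $z$. By~\eqref{eq:sc}, its second difference at $z_0$ is at most
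$$
M\,|h-\tau(a+f(z_0))|^2\leq M(1+V^2)|\zeta|^2.
$$
The minimum $w$ obeys the same bound. Applying~\eqref{eq:step} at $z_0$ and $z_0\pm\zeta$, we conclude that
$$
\delta^2_\zeta u(z_0)\leq\big(M(1+V^2)+8c\big)|\zeta|^2.
$$

\emph{The equation.} Let $\vp\in\con^1(Q)$ and let $u-\vp$ have a local maximum at $z_0=(t_0,x_0)$, where we may assume $u(z_0)=\vp(z_0)$. Put $p:=D_x\vp(z_0)$. For small $r>0$, estimate~\eqref{eq:step} with $z=z_0$ and $s=t_0+r$ gives
$$
\vp(z_0)\leq\min_{a\in U}\Big\{r\big(\tfrac12|a|^2+g(z_0)\big)+\vp\big(t_0+r,\,x_0+r(a+f(z_0))\big)\Big\}+O(r^2)\,.
$$
Expand $\vp$ to first order, uniformly in $a\in U$, divide by $r$ and let $r\to0$. We obtain
\begin{equation}\label{eq:visc}
0\leq\partial_t\vp(z_0)+p\cdot f(z_0)+g(z_0)+\min_{a\in U}\big\{\tfrac12|a|^2+a\cdot p\big\}\,.
\end{equation}
At a local minimum, the last two inequalities are reversed. In both cases $\vp(t_0,\cdot)$ touches an $M$--Lipschitz function from one side at $x_0$, so $|p|\leq M$. Thus $-p\in U$, and the minimum in~\eqref{eq:visc} equals $-\frac12|p|^2$. This proves both viscosity inequalities.
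\end{pf}

\subsection{The continuity equation}\label{sec:ce}

For $m\in\K$, define a vector field almost everywhere on $\R^{1+d}$ by
$$
b_m(t,x):=-D_xu_m(t,x)+F(x,m(t))\quad\mbox{in }Q\,,\qquad b_m:=0\quad\mbox{outside }Q\,.
$$
The divergence is always taken with respect to $x$.

\begin{lem}\label{lem:field}
We have $|b_m|\leq V$, and $\Div b_m\geq-dV$ in the sense of distributions on $\R^{1+d}$. If $m_n\to m$ in $\K$, then $b_{m_n}\to b_m$ in $L^1_{\rm loc}(\R^{1+d})$.
\end{lem}

\begin{pf}
By Lemma~\ref{lem:space}, for each $t\in[0,T]$ we have $|D_xu_m|\leq M$ and, in the sense of distributions, $\Delta_xu_m\leq dM$. Since $|F|\leq C$ and $|\Div F|\leq dC$, the two bounds follow.

By Rademacher's theorem, $u_m$ and all the $u_{m_n}$ are differentiable at almost every $(t,x)\in Q$. At such a point, concavity of $u_{m_n}(t,\cdot)-\frac M2|\cdot|^2$ gives
$$
u_{m_n}(t,x+h)\leq u_{m_n}(t,x)+D_xu_{m_n}(t,x)\cdot h+\tfrac M2|h|^2\qquad\mbox{for all }h\,.
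$$
Any cluster point $p$ of the bounded sequence $D_xu_{m_n}(t,x)$ therefore satisfies $u_m(t,x+h)\leq u_m(t,x)+p\cdot h+\frac M2|h|^2$ for all $h$, which forces $p=D_xu_m(t,x)$. Hence $b_{m_n}\to b_m$ almost everywhere, and dominated convergence applies.
\end{pf}

We need to solve the continuity equation only for smooth fields.

\begin{lem}\label{lem:flow}
Let $b\colon\R^{1+d}\to\R^d$ be smooth, with $|b|\leq V$ and $\Div b\geq-dV$. Let $X$ be its flow, $\partial_tX=b(t,X)$, $X(0,x)=x$, and let $\nu(t)$ be the image of $\mu_0$ under $X(t,\cdot)$. Then $\nu\in\K$ and
\begin{equation}\label{eq:weak}
\int_0^T\!\!\int_{\R^d}\big(\partial_t\vp+D_x\vp\cdot b\big)\,d\nu(t)\,dt=0\qquad\mbox{for all }\vp\in\con^\infty_c(Q)\,.
\end{equation}
\end{lem}

\begin{pf}
Since $|\partial_tX|\leq V$, the curve $\nu$ is $V$--Lipschitz and supported in $\overline B(0,R)$. Each $X(t,\cdot)$ is a diffeomorphism, and by Liouville's formula
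$$
\det D_xX(t,x)=\exp\int_0^t(\Div b)(\sigma,X(\sigma,x))\,d\sigma\geq e^{-dVT}.
$$
So $\nu(t)$ has density $\mu_0(x)/\det D_xX(t,x)\leq\Lambda$ at the point $X(t,x)$. To get~\eqref{eq:weak}, integrate the identity $\int_0^T\frac d{dt}\vp(t,X(t,x))\,dt=0$ with respect to $\mu_0$.
\end{pf}

\subsection{The fixed point argument}\label{sec:fix}

Let $\eta_\ve\geq0$ be a standard compactly supported mollifier on $\R^{1+d}$. By Lemma~\ref{lem:field}, the field $\eta_\ve*b_m$ satisfies the assumptions of Lemma~\ref{lem:flow}. Denote the resulting curve by $\mathcal T_\ve(m)\in\K$.

For fixed $\ve$, the map $\mathcal T_\ve\colon\K\to\K$ is continuous. Indeed, if $m_n\to m$, the fields $\eta_\ve*b_{m_n}$ have a common Lipschitz constant and converge locally uniformly to $\eta_\ve*b_m$, by Lemma~\ref{lem:field}. By Gronwall's lemma their flows converge uniformly on $[0,T]\times\supp\mu_0$, so the images of $\mu_0$ converge in $\K$. Schauder's theorem thus gives a fixed point $\mu_\ve=\mathcal T_\ve(\mu_\ve)$.

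Since $\K$ is compact, $\mu_\ve\to\mu\in\K$ along a sequence $\ve\to0$. Along this sequence, again by Lemma~\ref{lem:field},
$$
\eta_\ve*b_{\mu_\ve}-b_\mu=\eta_\ve*(b_{\mu_\ve}-b_\mu)+(\eta_\ve*b_\mu-b_\mu)\longrightarrow0\qquad\mbox{in }L^1_{\rm loc}(\R^{1+d})\,.
$$
Hence, for $\vp\in\con_c^\infty(Q)$,
$$
\theta_\ve:=\partial_t\vp+D_x\vp\cdot(\eta_\ve*b_{\mu_\ve})\longrightarrow\theta:=\partial_t\vp+D_x\vp\cdot b_\mu\qquad\mbox{in }L^1(Q)\,.
$$
The measures $d\mu_\ve(t)\,dt$ and $d\mu(t)\,dt$ define linear functionals on $L^1(Q)$ of norm at most $\Lambda$. The former converge to the latter on the dense subspace $\con_c(Q)$, and so on all of $L^1(Q)$. Therefore, by~\eqref{eq:weak},
$$
\int_0^T\!\!\int_{\R^d}\theta\,d\mu(t)\,dt=\lim_{\ve\to0}\int_0^T\!\!\int_{\R^d}\theta_\ve\,d\mu_\ve(t)\,dt=0\,.
$$
This is the second equation of~\eqref{eq:mfg} for the pair $(u_\mu,\mu)$. Proposition~\ref{prop:hjb}, with $m=\mu$, gives the first equation, the final condition and the regularity of $u_\mu$. The initial condition and the bounds on densities and supports hold because $\mu\in\K$. Finally,
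$$
\mu(t,x):=\limsup_{k\to\infty}\frac{\mu(t)(B(x,1/k))}{\Leb^d(B(0,1/k))}
$$
is a Borel function of $(t,x)$ and, by Lebesgue's differentiation theorem, a density of $\mu(t)$ for every $t$. In particular it belongs to $L^1(Q)$. Theorem~\ref{thm:mfg} is proved.~~$\diamond$

\section{Extensions and open problems}\label{sec:ext}

\subsection{Several populations}

Consider $N$ copies of~\eqref{eq:mfg}, with unknowns $(u^j,\mu^j)$, whose coefficients $F^j,G^j,\Psi^j$ depend on $x$ and on the whole tuple $(\mu^1,\dots,\mu^N)$. The following statement contains~\cite[Theorem~3]{Pr}.

\begin{thm}
Suppose that the data of each population satisfy {\bf (H)}, with $\prob_1(\R^d)$ replaced by $\prob_1(\R^d)^N$ and $W_1$ by the maximum of the $N$ distances. Then the coupled system has a solution, and each pair $(u^j,\mu^j)$ has the regularity stated in Theorem~\ref{thm:mfg}.
\end{thm}

\begin{pf}
An element $m$ of the compact convex set $\K^N$ is a $V$--Lipschitz curve in $\prob_1(\R^d)^N$. Sections~\ref{sec:hjb} and~\ref{sec:ce} therefore apply to each population and give functions $u^j_m$ and fields $b^j_m$. Define the $j$th component of $\mathcal T_\ve(m)$ by transporting $\mu^j_0$ along $\eta_\ve*b^j_m$. As in Section~\ref{sec:fix}, this is a continuous map of $\K^N$ into itself, and we pass to the limit in each component of its fixed points.
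\end{pf}

\subsection{Constrained velocities}

One of the questions raised in~\cite[Section~4.2]{Pr} is whether the behavioral velocity can be restricted to a bounded set. Our proof allows this when the set is compact and convex. Such control sets are treated in~\cite{CCS}, through a numerical scheme, for systems without a drift depending on the measure.

\begin{thm}
Assume {\bf (H)}. Let $U\subset\R^d$ be nonempty, compact and convex, let $\Pi_U$ be the Euclidean projection onto $U$, and let $H_U(p):=\max_{a\in U}\{-a\cdot p-\frac12|a|^2\}$. Then Theorem~\ref{thm:mfg} remains true if, in~\eqref{eq:mfg} and Definition~\ref{defn:sol}, the term $\frac12|D_xu|^2$ is replaced by $H_U(D_xu)$ and the velocity $-D_xu+F$ by $\Pi_U(-D_xu)+F$.
\end{thm}

\begin{pf}
Use this set $U$ in Section~\ref{sec:hjb}. Keep $M$, take $V:=C+\max\{M,\max_{a\in U}|a|\}$, and define $R$ and $\Lambda$ accordingly. Now $|u_m|\leq C(1+T)+TV^2/2$. Lemmas~\ref{lem:space} and~\ref{lem:step} are unchanged. So is the proof of Proposition~\ref{prop:hjb} up to~\eqref{eq:visc}, where the minimum is $-H_U(p)$ by definition.

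For $b_m:=\Pi_U(-D_xu_m)+F$, only the divergence bound in Lemma~\ref{lem:field} needs a new argument. The map $\Pi_U$ is $1$--Lipschitz and is the gradient of the convex function $p\mapsto H_U(-p)$. Its mollification $\Pi^\delta$ thus has a symmetric Jacobian matrix $A$ with $0\leq A\leq I$. For fixed $t$, the mollification $u^\delta$ of $u_m(t,\cdot)$ satisfies $D^2u^\delta\leq MI$. Hence
$$
\Div\big[\Pi^\delta(-Du^\delta)\big]=-\operatorname{tr}\big(A(-Du^\delta)\,D^2u^\delta\big)\geq-dM\,.
$$
As $\delta\to0$, these fields converge boundedly and almost everywhere to $\Pi_U(-D_xu_m(t,\cdot))$. So $\Div b_m\geq-dV$, and the rest of the proof applies.
\end{pf}

\subsection{Open problems}

Our argument concerns existence only. It does not recover the uniqueness for the linear continuity equation, or the representation of $\mu$ by optimal trajectories, which~\cite{Pr} establishes on the way to Theorem~\ref{thm:mfg}. Nor does it address the other questions raised there: uniqueness for the coupled system, domains with walls and exits, minimal evacuation time, and non--convex sets of admissible velocities. With walls or exits, one control need not be admissible, or run for the same time, from neighboring starting points. A substitute for Lemma~\ref{lem:space} would then be needed.

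\end{document}
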